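\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{On the Dependency Spectrum Bound for Boolean Functions: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the bound of Shirani and Pradhan \cite{SP} on the probability that Boolean functions of two correlated binary memoryless sequences disagree. We obtain both sides of the bound from one application of Pythagoras' theorem. The proof allows any decay constant $\lambda\geq|\rho|$, where $\rho$ is the correlation coefficient of the sources. The bound was published with $\lambda=1-2\epsilon$, where $\epsilon=P(X\neq Y)$, and in that form it is false for some sources. For non-constant binary sources, we show that the published form holds for all blocklengths and all functions if and only if $|\rho|\leq 1-2\epsilon$. So, the short proof covers every binary source for which the published theorem is true. It extends to finite alphabets, with maximal correlation in place of $|\rho|$.
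\end{abstract}

\section{Introduction}
How often two separated agents can reach the same decision is a basic question in distributed coding, key generation and control. One agent holds $X^n$ and the other holds $Y^n$, produced by a pair of correlated discrete memoryless sources (DMS). Without communicating, they compute the bits $e(X^n)$ and $f(Y^n)$. The quantity of interest is the probability $\sigma$ that these bits differ.

In \cite{GK}, G\'acs and K\"orner showed that long blocks do not create common-information at a positive rate when the sources have no common component. Witsenhausen \cite{W} treated a single output bit. He bounded $\sigma$ from below using the maximal correlation of the sources and the biases of the outputs.

Shirani and Pradhan \cite[Theorem 1]{SP} refined this bound using the \emph{dependency spectrum}, which splits the variance of a function among the subsets of its inputs. In their bound, a subset of size $k$ is discounted by $(1-2\epsilon)^k$, where $\epsilon=P(X\neq Y)$. They develop a tensor-product decomposition, bound the covariance of the outputs, solve for the joint distribution of the outputs, and repeat the argument with one output complemented. A finite-alphabet version is given in \cite[Theorem 2]{SP2}.

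The shortest alternative known to us starts from the Fourier formula of Heidari, Pradhan and Venkataramanan \cite{HPV} (see also \cite[Eqs.~(2), (3)]{SH}):

\textit{If $\hat e_S$ and $\hat f_S$ are the biased Fourier coefficients of the $\pm1$-valued versions of $e$ and $f$, and $\rho$ is the correlation coefficient of the binary sources, then $1-2\sigma=\sum_S\rho^{|S|}\hat e_S\hat f_S$.}

After proving this formula, one must still remove the term $\hat e_\emptyset\hat f_\emptyset$, which is not part of the spectrum. For this one uses
\[
|\hat e_\emptyset\hat f_\emptyset|\leq 1-\sqrt{(1-\hat e_\emptyset^{\,2})(1-\hat f_\emptyset^{\,2})},
\]
followed by Parseval's identity for $e$ and again for $f$. In all, three second moments are expanded.

In this paper, we view $e\pm f$ as a single function of the independent pairs $(X_t,Y_t)$, and expand its variance. This one expansion gives both sides of the bound. It replaces the Fourier formula and the two Parseval identities, and the biases of the outputs never enter. The saving is large compared with \cite{SP}. It is more modest compared with the Fourier route, which is already short. The tools are classical: the decomposition is due to Hoeffding \cite{H} and Efron and Stein \cite{ES}, and writing a disagreement probability as a squared distance is standard \cite{OD}. Our contribution to the proof is to decompose $e\pm f$ as a whole.

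The statement in \cite{SP} also needs a correction. It places no condition on the joint distribution of the sources, and without one it is false (Example \ref{ex:counter}). We prove the bound with discount $\lambda^k$ for every $\lambda\geq|\rho|$. We then show that, for non-constant binary sources, the published choice $\lambda=1-2\epsilon$ is valid for all $n$, $e$ and $f$ exactly when it lies in this range.

Section \ref{sec:not} fixes the notation, and Section \ref{sec:spec} defines the spectrum. Section \ref{sec:main} gives the bound, its complete proof, and the correction. Section \ref{sec:con} summarizes the results. The main proof does not depend on the Appendix.

\section{Notation}\label{sec:not}
The pairs $(X_t,Y_t)$, $t\in[1,n]$, are independent copies of $(X,Y)$. Except in Theorem \ref{th:gen}, $X$ and $Y$ take values in $\{0,1\}$. Their joint distribution is arbitrary, except that neither is constant. (If one is constant, its spectrum vanishes and the bound reads $0\leq\sigma\leq1$.) We set
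\[
U_t\triangleq\frac{X_t-\E X}{\sqrt{\Var X}},\quad
V_t\triangleq\frac{Y_t-\E Y}{\sqrt{\Var Y}},\quad
\rho\triangleq\E(U_tV_t).
\]
Bold letters $\bi,\bj$ range over $\{0,1\}^n$, and $N_\bi$ is the number of ones in $\bi$. We write $u_\bi\triangleq\prod_{t:i_t=1}U_t$ and $v_\bi\triangleq\prod_{t:i_t=1}V_t$. Boolean functions take values in $\{0,1\}$. We abbreviate $e(X^n)$ and $f(Y^n)$ to $e$ and $f$, and put $\tilde e\triangleq e-\E e$, $\tilde f\triangleq f-\E f$, and $\sigma\triangleq P(e\neq f)$.

\section{The Spectrum of a Boolean Function}\label{sec:spec}
In this section, we recall the quantities which appear in the bound. The indicator of the event $\{X^n=x^n\}$ is a product of affine functions of $U_1,\dots,U_n$, with one factor for each $t$. So, the $2^n$ products $u_\bi$ span the $2^n$-dimensional space of real functions of $X^n$, and form a basis for it. The same holds for the $v_\bi$ and $Y^n$. Hence, there are unique expansions
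\[
\tilde e=\sum_\bi a_\bi u_\bi,\qquad \tilde f=\sum_\bi b_\bi v_\bi .
\]
For $\bi\neq\mathbf 0$, the products $u_\bi$ and $v_\bi$ have zero mean and unit variance. Taking expectations gives $a_{\mathbf 0}=b_{\mathbf 0}=0$.

\begin{Definition}[Dependency Spectrum \cite{SP}]
The components of $\tilde e$ are $\tilde e_\bi\triangleq a_\bi u_\bi$. Their variances $\bP_\bi=a_\bi^2$ form the dependency spectrum of $e$. Likewise, $\tilde f_\bi\triangleq b_\bi v_\bi$ and $\bQ_\bi=b_\bi^2$. The totals are $\bP\triangleq\sum_\bi\bP_\bi$ and $\bQ\triangleq\sum_\bi\bQ_\bi$.
\end{Definition}

\begin{Remark}
This is the decomposition used in \cite{SP}, since the tensor-product subspace indexed there by $\bi$ is the line spanned by $u_\bi$.
\end{Remark}

\begin{Example}\label{ex:spec}
Let $P(X=1)=\frac14$ and $P(Y=1)=\frac34$. For $e=X_1\vee X_2$ and $f=Y_1\wedge Y_2$, we have
\begin{align*}
\tilde e&=\tfrac{3\sqrt3}{16}(U_1+U_2)-\tfrac{3}{16}U_1U_2,\\
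\tilde f&=\tfrac{3\sqrt3}{16}(V_1+V_2)+\tfrac{3}{16}V_1V_2 .
\end{align*}
Both spectra have non-zero entries $\frac{27}{256},\frac{27}{256},\frac{9}{256}$. So, $\bP=\bQ=\frac{63}{256}$.
\end{Example}

\section{Correlation between the Outputs}\label{sec:main}
We now state the bound of \cite{SP} with a general decay constant, and prove it.

\begin{Theorem}\label{th:main}
Let $(X,Y)$ be a pair of non-constant binary DMS's, let $\lambda\geq|\rho|$, and put $C_\bi\triangleq\lambda^{N_\bi}$. For every $n$ and all Boolean functions $e$ and $f$,
\begin{equation}\label{eq:bound}
\begin{split}
&2\sqrt{\bP\bQ}-2\sum_\bi C_\bi\sqrt{\bP_\bi\bQ_\bi}\ \leq\ P\big(e(X^n)\neq f(Y^n)\big)\\
&\qquad\leq\ 1-2\sqrt{\bP\bQ}+2\sum_\bi C_\bi\sqrt{\bP_\bi\bQ_\bi}.
\end{split}
\end{equation}
\end{Theorem}

\begin{IEEEproof}
Let $\sigma_-\triangleq P(e\neq f)$ and $\sigma_+\triangleq P(e=f)$. For either sign,
\begin{equation}\label{eq:chain}
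\begin{split}
\sigma_\pm&\stackrel{(a)}{\geq}\E\big[(\tilde e\pm\tilde f)^2\big]
\stackrel{(b)}{=}\sum_\bi\E\big[(\tilde e_\bi\pm\tilde f_\bi)^2\big]\\
&\stackrel{(c)}{\geq}\bP+\bQ-2\sum_\bi C_\bi\sqrt{\bP_\bi\bQ_\bi}.
\end{split}
\end{equation}
In (a), $\sigma_-$ and $\sigma_+$ are the second moments of $e-f$ and $e+f-1$, and a second moment is at least the variance.

In (b), the cross terms vanish. If $\bi\neq\bj$, say $i_t=1$ and $j_t=0$, then $\tilde e_\bi\pm\tilde f_\bi$ averages to zero over $(X_t,Y_t)$, while $\tilde e_\bj\pm\tilde f_\bj$ does not involve this pair.

In (c), independence of the pairs gives $\E(\tilde e_\bi\tilde f_\bi)=a_\bi b_\bi\rho^{N_\bi}$, whose absolute value is at most $C_\bi\sqrt{\bP_\bi\bQ_\bi}$.

Since $\bP+\bQ\geq2\sqrt{\bP\bQ}$, the two signs give the two sides of \eqref{eq:bound}.
\end{IEEEproof}

\begin{Remark}\label{rem:var}
The $u_\bi$ are orthonormal by independence, so $\bP=\Var e$, and likewise $\bQ=\Var f$. The proof did not need these identities. With them, $\lambda=|\rho|$ and the Cauchy--Schwarz inequality give Witsenhausen's bound $\sigma\geq2(1-|\rho|)\sqrt{\Var e\,\Var f}$ \cite{W}.
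\end{Remark}

Theorem 1 of \cite{SP} is \eqref{eq:bound} with $\lambda=1-2\epsilon$. Its proof relies on \cite[Lemma 4]{SP}, which amounts to the assertion that $|\rho|\leq1-2\epsilon$. This inequality holds in the usual source models.

\begin{Example}\label{ex:models}
1) Let $X$ have any bias, and let $Y$ be its output through a binary symmetric channel with crossover probability $\epsilon\leq\frac12$. Then $\E(Y|X)-\frac12=(1-2\epsilon)(X-\frac12)$. So, the covariance is $(1-2\epsilon)\Var X$. Also, $\E Y$ is at least as close to $\frac12$ as $\E X$ is, so $\Var Y\geq\Var X$. Hence, $0\leq\rho\leq1-2\epsilon$.

2) Let $X$ and $Y$ have the same marginal, with $\rho\geq0$. Then $\epsilon=\Var(X-Y)=2(1-\rho)\Var X\leq\frac12(1-\rho)$, so again $\rho\leq1-2\epsilon$.
\end{Example}

For other sources, both that lemma and the published bound can fail.

\begin{Example}\label{ex:counter}
Let $(X,Y)$ equal $(0,0)$, $(0,1)$, $(1,1)$ with probabilities $\frac14,\frac12,\frac14$. Then $1-2\epsilon=0$, while $\rho=\frac13$. For the functions in Example \ref{ex:spec}, the published lower bound is $2\sqrt{\bP\bQ}=\frac{63}{128}$. However, $(e,f)=(0,1)$ exactly when both pairs equal $(0,1)$, and $(e,f)=(1,0)$ exactly when one pair is $(0,0)$ and the other is $(1,1)$. So, $\sigma=\frac14+\frac18=\frac{48}{128}<\frac{63}{128}$.
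\end{Example}

The next proposition shows that Theorem \ref{th:main} contains the published theorem for every source for which the latter is true.

\begin{Proposition}\label{pr:iff}
Let $(X,Y)$ be a pair of non-constant binary DMS's, and let $\epsilon\triangleq P(X\neq Y)$. The bound \eqref{eq:bound} with $C_\bi=(1-2\epsilon)^{N_\bi}$ holds for all $n$, $e$ and $f$ if and only if $|\rho|\leq1-2\epsilon$.
\end{Proposition}
\begin{IEEEproof}
Sufficiency is Theorem \ref{th:main} with $\lambda=1-2\epsilon$. Necessity is proved in Appendix A.
\end{IEEEproof}

\begin{Remark}
The failure is not confined to large $\epsilon$. For $0<\epsilon<1$, give the three points in Example \ref{ex:counter} the probabilities $\frac{1-\epsilon}{2},\epsilon,\frac{1-\epsilon}{2}$. Then $\rho=\frac{1-\epsilon}{1+\epsilon}>1-2\epsilon$.
\end{Remark}

Lastly, the chain \eqref{eq:chain} also gives the finite-alphabet bound of \cite{SP2}. Let $\mathsf E_t$ be the operator which averages over $(X_t,Y_t)$. For finite alphabets, the components are
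\begin{equation}\label{eq:comp}
\tilde e_\bi\triangleq\prod_{t:i_t=1}(I-\mathsf E_t)\prod_{t:i_t=0}\mathsf E_t\;\tilde e,
\end{equation}
and similarly for $\tilde f_\bi$. As before, $\bP_\bi$ and $\bQ_\bi$ are their variances. For binary sources, \eqref{eq:comp} reduces to $a_\bi u_\bi$. The maximal correlation $\psi$ is the supremum of $\E(g(X)h(Y))$ over zero-mean $g(X)$ and $h(Y)$ of variance at most one.

\begin{Theorem}\label{th:gen}
For any pair of DMS's on finite alphabets, \eqref{eq:bound} holds for all $n$ and all Boolean $e$ and $f$, with $C_\bi=\psi^{N_\bi}$.
\end{Theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
Both sides of the dependency spectrum bound follow from expanding the variance of $e\pm f$ over the independent source pairs. The decay constant can be taken to be $|\rho|$ for non-constant binary sources, and the maximal correlation for finite alphabets. In the binary case, the published constant $1-2\epsilon$ is valid for all blocklengths and functions exactly when it is at least $|\rho|$.

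\appendix

\subsection{Proof of Necessity in Proposition \ref{pr:iff}}
\begin{IEEEproof}
Let $\lambda\triangleq1-2\epsilon$, and suppose that $\lambda<|\rho|$. We test \eqref{eq:bound} on threshold functions, a device also used in \cite{W}. We need Sheppard's formula \cite{Sh}: two jointly Gaussian standard variables with correlation $c\in[-1,1]$ have opposite signs with probability $\frac12-\frac1\pi\arcsin c$.

Let $G_n\triangleq n^{-1/2}\sum_tU_t$ and $H_n\triangleq n^{-1/2}\sum_tV_t$. Take $e$ and $f$ to be the indicators of $\{G_n>0\}$ and $\{H_n>0\}$, and put
\[
S_n\triangleq\sum_\bi\lambda^{N_\bi}\sqrt{\bP_\bi\bQ_\bi}.
\]
By the bivariate central limit theorem and Remark \ref{rem:var}, as $n\to\infty$,
\[
\bP,\bQ\to\tfrac14,\qquad \min(\sigma,1-\sigma)\to\tfrac12-\tfrac1\pi\arcsin|\rho| .
\]
So, if \eqref{eq:bound} held for every $n$, we would have
\begin{equation}\label{eq:need}
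\liminf_{n\to\infty}S_n\geq\tfrac1{2\pi}\arcsin|\rho| .
\end{equation}

\noindent\textbf{Case 1:} $\lambda\geq0$. Independently for each $t$, let $X'_t$ equal $X_t$ with probability $\lambda$, and be a fresh copy of $X$ otherwise. The pair $(X_t,X'_t)$ has correlation coefficient $\lambda$. Let $e'\triangleq e(X'_1,\dots,X'_n)$. Since $e-e'$ has zero mean, step (b) of \eqref{eq:chain} gives
\[
P(e\neq e')=\Var(e-e')=2\bP-2\sum_\bi\lambda^{N_\bi}\bP_\bi .
\]
By the central limit theorem, the left side tends to $\frac12-\frac1\pi\arcsin\lambda$. Hence, $\sum_\bi\lambda^{N_\bi}\bP_\bi\to\frac1{2\pi}\arcsin\lambda$. The same argument applies to the $\bQ_\bi$. Therefore,
\[
S_n\leq\tfrac12\sum_\bi\lambda^{N_\bi}(\bP_\bi+\bQ_\bi)\to\tfrac1{2\pi}\arcsin\lambda,
\]
which contradicts \eqref{eq:need}.

\noindent\textbf{Case 2:} $-1\leq\lambda<0$. Write $x^+\triangleq\max(x,0)$. The coefficients $a_\bi$ with $N_\bi=1$ are the numbers $\E(eU_t)$. By symmetry, each equals $n^{-1/2}\E(eG_n)=n^{-1/2}\E G_n^+$. Likewise, each $b_\bi$ with $N_\bi=1$ equals $n^{-1/2}\E H_n^+$. The variables $G_n$ and $H_n$ have unit second moment, so they are uniformly integrable, and
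\[
W_n\triangleq\sum_{\bi:N_\bi=1}\sqrt{\bP_\bi\bQ_\bi}=\E G_n^+\;\E H_n^+\to\tfrac1{2\pi}.
\]
For $N_\bi\geq2$ we have $\lambda^{N_\bi}\leq|\lambda|$. Also, $\sum_\bi\sqrt{\bP_\bi\bQ_\bi}\leq\sqrt{\bP\bQ}$ by the Cauchy--Schwarz inequality. So,
\[
S_n\leq-|\lambda|W_n+|\lambda|\big(\sqrt{\bP\bQ}-W_n\big)\to|\lambda|\big(\tfrac14-\tfrac1\pi\big)<0,
\]
which again contradicts \eqref{eq:need}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:gen}}
\begin{IEEEproof}
We check the three relations in \eqref{eq:chain}.

\noindent\textbf{Step 1:} The operators $\mathsf E_t$ commute, and $\mathsf E_t^2=\mathsf E_t$. Expanding $I=\prod_t(\mathsf E_t+(I-\mathsf E_t))$ gives $\tilde e=\sum_\bi\tilde e_\bi$. By \eqref{eq:comp}, $\tilde e_\bi$ is a zero-mean function of $X^n$. It averages to zero over $(X_t,Y_t)$ if $i_t=1$, and does not involve this pair if $i_t=0$. The same holds for $\tilde f_\bi$, which is a function of $Y^n$. So, (a) and (b) hold as before.

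\noindent\textbf{Step 2:} For (c), we need $|\E(\tilde e_\bi\tilde f_\bi)|\leq\psi^{N_\bi}\sqrt{\bP_\bi\bQ_\bi}$. This estimate, and the idea of proving it one coordinate at a time, appear in Mossel \cite[Sec.~2]{M}. We include the proof.

Write $\|\cdot\|$ for the $L_2$ norm. If $h(Y)$ has zero mean, then so does $g(X)\triangleq\E(h(Y)|X)$, and $\|g\|^2=\E(gh)\leq\psi\|g\|\|h\|$. Thus,
\begin{equation}\label{eq:one}
\|\E(h(Y)|X)\|\leq\psi\|h(Y)\| .
\end{equation}
For $t\in[0,n]$, let
\[
F_t\triangleq\E(\tilde f_\bi\,|\,X_1,\dots,X_t,Y_{t+1},\dots,Y_n).
\]
Since the pairs are independent, $F_t$ is obtained from $F_{t-1}$ by averaging the argument $Y_t$ conditionally on $X_t$. If $i_t=0$, this changes nothing. If $i_t=1$, fix the other arguments. Then $F_{t-1}$ is a zero-mean function of $Y_t$, because it is an average of such functions with weights that do not depend on $Y_t$. Squaring \eqref{eq:one} and averaging over the other arguments gives $\|F_t\|\leq\psi\|F_{t-1}\|$.

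As $F_0=\tilde f_\bi$, we get $\|F_n\|\leq\psi^{N_\bi}\sqrt{\bQ_\bi}$. By the Cauchy--Schwarz inequality,
\[
|\E(\tilde e_\bi\tilde f_\bi)|=|\E(\tilde e_\bi F_n)|\leq\psi^{N_\bi}\sqrt{\bP_\bi\bQ_\bi}.
\]
So, \eqref{eq:chain} holds, and \eqref{eq:bound} follows.
\end{IEEEproof}

\end{document}
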